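\documentclass[twoside,a4paper]{article}

\usepackage{theorem}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{observation}{\sc Observation}[section]

\newcommand{\qed}{\hskip 10pt $\Box$}
\newenvironment{proof}{\par {\sc Proof.\hskip 5pt}}{\hfill \qed \par}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\intt}{\mathrm{int}}
\newcommand{\eps}{\varepsilon}

\title{The number of maximal integral polytopes\\ with no interior integer points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We count maximal integral lattice-free polytopes in dimension $d$ up to
unimodular transformation. If maximality is taken among integral
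polytopes, we show that their number is $2^{\Theta(d4^d)}$. This gives
the length of the list of polyhedra needed for finite convergence of
cutting planes with $d$ integer variables. If maximality is taken among
all convex sets, the number of those with at most $m$ facets is
$2^{\Theta(m2^d)}$ for $d^2 \leq m \leq 2^d/\log d$, and the total number
lies between $2^{\Omega(4^d/\log d)}$ and $2^{O(4^d)}$. In particular,
almost no polytope which is maximal in the first sense is maximal in the
second.
\end{abstract}


\section{Introduction}

A closed, full-dimensional convex set in $\R^d$ is lattice-free if its
interior avoids $\Z^d$, and maximal lattice-free if no other lattice-free
set contains it. Every lattice-free set lies in a maximal one, and the
maximal ones are polyhedra with at most $2^d$ facets. A lattice-free
polytope is maximal if and only if each of its facets is \emph{blocked},
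that is, has an integer point in its relative interior (see Lov\'asz
\cite{lovasz} and \cite{bccz}). For integral polytopes there is a second
natural notion of maximality.

\begin{definition}
An integral lattice-free polytope is called weakly maximal if it is
contained in no other integral lattice-free polytope.
\end{definition}

We identify polytopes which differ by a unimodular transformation, that
is, an affine map taking $\Z^d$ onto itself. Let $L(d)$ be the number of
weakly maximal polytopes in $\R^d$, and let $M(d) \leq L(d)$ be the
number of integral maximal lattice-free polytopes. Logarithms are to
base two.

With the aim of generating cutting planes from an explicit list,
Andersen, Wagner, and Weismantel \cite{anwawe} found the seven integral
maximal lattice-free simplices in $\R^3$, and conjectured that the list is
finite in every dimension. Averkov, Wagner, and Weismantel \cite{avwawe}
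and Nill and Ziegler \cite{nizi} proved that even $L(d)$ is finite. One
has $L(3)=M(3)=12$ \cite{avkrwe,avwawe}, whereas $L(d)>M(d)$ for $d \geq 4$
\cite{nizi}. By results of Del Pia and Weismantel \cite{dewe} and Del Pia
\cite{delpia}, the weakly maximal polytopes and the cylinders over them
are exactly the integral polyhedra needed for cutting planes to converge
finitely on all mixed integer linear problems (see \cite[Section
1]{avkrwe}).

The length of these lists has remained unknown. We know of no upper
estimate other than what follows from the volume bound $2^{O(d4^d)}$ of
\cite{avwawe,nizi}. The lower estimates come from the simplices with
vertices on the coordinate axes studied in \cite{anwawe}, which
correspond to representations of $1$ as a sum of $d$ unit fractions.
From these and a theorem of Konyagin \cite{konyagin}, Averkov
\cite{averkov2} obtained $\log\log(L(d)-M(d)) = \Omega(d/\log d)$. Recent
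work on unit fractions \cite{bldo,openai} raises this to $\Omega(d)$.
However, there are only $2^{O(2^d)}$ such representations \cite{sandor}.

Here we prove that
\begin{equation*}
  \log L(d) = \Theta(d\,4^d) \qquad \text{and} \qquad
  \Omega(4^d/\log d) \leq \log M(d) \leq O(4^d).
\end{equation*}
The base $4$ is the product of two effects which appear separately in
\cite[Section 3]{anwawe}. Parity leaves room for $2^d$ blocked facets, and
the recursion for the longest axis produces integers with about $2^d$
digits. We show that the same coordinates can serve both purposes, so
that exponentially many facets each carry exponentially many independent
bits. The additional factor $d$ in $\log L(d)$ arises because a
hyperplane has $d$ parameters. A rigidity argument shows that this factor
is lost once the blocked facets themselves have to meet in integer
vertices.

Section \ref{weak} deals with $L(d)$ and Section \ref{strong} with $M(d)$.
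The lemmas stated there are proved in Sections \ref{upper} and
\ref{lower}.


\section{Weakly maximal polytopes} \label{weak}

Let $N_0:=1$, $s_k:=N_{k-1}+1$, and $N_k:=s_1\cdots s_k$, so that
$s_1,s_2,\ldots$ is the Sylvester sequence $2,3,7,43,\ldots$. Induction
on $k \geq 1$ gives
\begin{equation} \label{sylv}
  \sum_{i=1}^k \frac{1}{s_i} = 1-\frac{1}{N_k}, \qquad
  k < s_k \leq 2^{2^{k-1}} \leq N_k .
\end{equation}
For a polytope $P \subseteq \R^d$, let $P_j$ be its projection onto the
first $j$ coordinates. In particular, $P_0$ is a point. We start by
choosing good coordinates. Part (b) of the next lemma is needed only in
Section \ref{strong}.

\begin{lemma} \label{box}
There is an integer $\omega=O(d^3)$ such that every weakly maximal
polytope $P \subseteq \R^d$ has the following properties after a
unimodular transformation.
\begin{enumerate}[(a)]
  \item All $x \in P$ satisfy $|x_j| \leq 2^j\omega s_j$ for
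    $j=1,\dots,d$.
  \item For every $0 \leq j<d$ there are affinely independent vertices
    $q^1,\dots,q^{j+1}$ of $P_j$ such that the fiber of $P_{j+1}$ over
    $q^i$ has length at most $\omega s_i$ for all $i$.
\end{enumerate}
\end{lemma}

Let $X$ be the set of integer points of the box in (a). By \eqref{sylv},
we have $\log|X| \leq 2^d+O(d^2)$. This also limits the loss caused by
identifying equivalent polytopes.

\begin{observation} \label{classes}
Among the weakly maximal polytopes which contain a fixed $d$-dimensional
integral simplex $S$, at most $|X|^{d+1}=2^{O(d2^d)}$ are equivalent to
a given one.
\end{observation}

\begin{proof}
Let $P$ be the given polytope. A unimodular transformation which takes
another one onto $P$ is determined by the images of the vertices of $S$.
These are integer points of $P$, of which there are at most $|X|$.
\end{proof}
\bigskip

For the lower bound we place a pair of facets over each vertex of a
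$(d-3)$-dimensional cube and tilt these pairs independently.

\begin{lemma} \label{family1}
For $d \geq 6$ and $n:=d-3$, there are at least
$s_{n-1}^{(n-1)(2^n-1)}$ weakly maximal polytopes in $\R^d$ which
contain a common $d$-dimensional integral simplex.
\end{lemma}

\begin{theorem} \label{thmL}
As $d \to \infty$,
\begin{equation*}
  \big(2^{-9}-o(1)\big)\,d\,4^d \leq \log L(d) \leq
  \big(1+o(1)\big)\,d\,4^d .
\end{equation*}
\end{theorem}

\begin{proof}
Let $P$ be weakly maximal and positioned as in Lemma \ref{box}. Choose a
maximal lattice-free set $K \supseteq P$. The polytope $\conv(K \cap X)$
is integral and lattice-free and contains $P$, so it equals $P$. Now $K$
is an intersection of $2^d$ closed halfspaces, and closed halfspaces cut
at most $(|X|+1)^{d+1}$ different subsets from $X$, by the Sauer--Shelah
lemma. Hence $\log L(d) \leq 2^d(d+1)\log(|X|+1)$, which is the upper
bound.

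The lower bound follows from Lemma \ref{family1} and Observation
\ref{classes}, because $\log s_{n-1} \geq \log N_{n-2} \geq 2^{n-3}$.
\end{proof}
\bigskip

Up to unimodular transformation, the polyhedra which are maximal among all
integral lattice-free polyhedra in $\R^d$ are the products $P \times
\R^{d-j}$ with $P \subseteq \R^j$ weakly maximal (see \cite[Proposition
3.1]{avwawe}). The list needed for finite convergence with $d$ integer
variables therefore has $L(1)+\dots+L(d)=2^{\Theta(d4^d)}$ entries.


\section{Maximal lattice-free polytopes} \label{strong}

The preceding proof spends about $d2^d$ bits on each facet of $K$. If
$K=P$, we can describe $P$ more cheaply by some coordinates of its
vertices. By Lemma \ref{box}, a $j$-th coordinate costs about $2^j$ bits,
so we want to use few coordinates of large index. To find them, we
consider first order deformations of $P$.

Let $P \subseteq \R^d$ be a $d$-dimensional polytope with $m$ facets, and
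let $\ell_F \geq 0$ be an affine inequality defining the facet $F$. A
\emph{flex} of $P$ consists of an affine function $\lambda_F$ for each
facet $F$ and a vector $\dot v \in \R^d$ for each vertex $v$ such that
\begin{equation} \label{flex}
  \lambda_F(v)+\nabla\ell_F \cdot \dot v = 0 \qquad \text{whenever } v
  \in F.
\end{equation}
Let $T_j$ be the vector space of flexes with $\dot v_1=\dots=\dot v_j=0$
for all vertices $v$.

\begin{lemma} \label{rigid}
Let $0 \leq j<d$ and let $q^1,\dots,q^{j+1}$ be affinely independent
vertices of $P_j$. There are sets $V_0,V_1,\dots,V_{j+1}$ of vertices of
$P$ such that
\begin{enumerate}[(a)]
  \item $|V_0| \leq (d-j+1)m$;
  \item for $i \geq 1$, we have $|V_i| \leq m$ and all of $V_i$ projects to
    $q^i$;
  \item every flex in $T_j$ with $\dot v_{j+1}=0$ for all $v \in V_0
    \cup \dots \cup V_{j+1}$ belongs to $T_{j+1}$.
\end{enumerate}
\end{lemma}

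For the lower bound we attach $2^{n-1}$ simplices to a fixed polytope.
The apex of each simplex can be moved independently through doubly
exponentially many positions in which all facets are blocked.

\begin{lemma} \label{family2}
Let $n \geq 4$ be even, let $N_k \geq (n+2)^2$, and put $d:=n+k+5$. There
are at least $2^{2^{n+d-8}}$ integral maximal lattice-free polytopes in
$\R^d$ which have $3 \cdot 2^{n-1}+k+5$ facets and contain a common
$d$-dimensional integral simplex.
\end{lemma}

Let $M(d,m)$ count those polytopes in $M(d)$ which have at most $m$
facets. Thus $M(d)=M(d,2^d)$.

\begin{theorem} \label{thmM}
There are constants $c,C>0$ such that for all sufficiently large $d$,
\begin{enumerate}[(a)]
  \item $\log M(d,m) \leq C\,m\,2^d$ for $d<m \leq 2^d$;
  \item $\log M(d,m) \geq c\,m\,2^d$ for $d^2 \leq m \leq 2^d/\log d$.
\end{enumerate}
In particular, $\Omega(4^d/\log d) \leq \log M(d) \leq O(4^d)$.
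\end{theorem}

\begin{proof}
(a): It suffices to count the polytopes $P$ with exactly $m$ facets which
are positioned as in Lemma \ref{box}. In the spirit of Goodman and Pollack
\cite{gopo}, we count them as solutions of polynomial systems.

For each $0 \leq j<d$, apply Lemma \ref{rigid} to the vertices $q^i$ of
Lemma \ref{box}(b), and \emph{mark} the pairs $(v,j+1)$ with $v \in V_0 \cup
\dots \cup V_{j+1}$. Let $H$ be the set of affine functions $x \mapsto
x_i-v_i$ with $(v,i)$ marked. Then $|H| \leq d(d+2)m$.

We first count the possible sets $H$. At step $j$, the $(j+1)$-th
coordinate of a vertex is specified by $2^j+O(d)$ bits. We record it for
all vertices in $V_0$. For $i \geq 1$, we record in the same way the lower
endpoint of the fiber of $P_{j+1}$ over $q^i$. This endpoint is an integer,
as the fiber is a face of $P_{j+1}$. After that, each vertex in $V_i$
needs only $2^{i-1}+O(\log d)$ bits. Since $j+1 \leq m$, the total number
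of bits is
\begin{equation*}
  O\Big(m \sum_{j=0}^{d-1}\big((d-j+2)(2^j+d)+d\log d\big)\Big) =
  O(m2^d).
\end{equation*}

Next, normalize $\|\nabla\ell_F\|=1$ and regard the $(d+1)m$ coefficients
of the functions $\ell_F$ as unknowns. For each vertex $v$, fix $d$ facets
through $v$ with linearly independent normals. For an affine function $h$,
let $\delta_v(h)$ be the determinant formed by the coefficient vectors of
these $d$ functions $\ell_F$ and of $h$. Then $P$ gives a solution of
\begin{equation} \label{system}
  \|\nabla\ell_F\|^2=1, \qquad \delta_v(\ell_F)=0 \ \ (v \in F), \qquad
  \delta_v(x_i-v_i)=0 \ \ ((v,i) \text{ marked}).
\end{equation}
Near this solution, the $d$ functions fixed for $v$ have a unique common
zero $\tilde v$, which depends smoothly on the unknowns. Moreover,
$\delta_v(h)$ equals $h(\tilde v)$ times a smooth nonzero factor.

Let $(\lambda_F)$ lie in the kernel of the Jacobian of \eqref{system} at
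$P$, and let $\dot v$ be the derivative of $\tilde v$ in this direction.
The second group of equations shows that we have a flex. The third shows
that $\dot v_i=0$ for all marked pairs. By Lemma \ref{rigid}(c), the flex
lies in $T_1,T_2,\dots,T_d$ in turn. Thus each $\lambda_F$ vanishes on $F$
and is a multiple of $\ell_F$, and the first group of equations gives
$\lambda_F=0$. Hence we can select $(d+1)m$ of the equations
\eqref{system} whose Jacobian at $P$ is nonsingular.

Label the facets by $1,\dots,m$. Once $H$ is given, each selected equation
is one of at most $m+m^d(m+|H|)=2^{O(d^2)}$ candidates, so there are
$2^{O(d^3m)}$ possible systems. The equations have degree at most $d+1$.
By B\'ezout's theorem, each system has at most $(d+1)^{(d+1)m}$
nonsingular solutions. Since $d^3m=O(m2^d)$, this proves (a).

(b): Let $n$ be the largest even integer with $2^n \leq m/256$ and put
$k:=d-n-5$. Then $2^k \geq 8 \cdot 2^d/m \geq 8\log d$, so $N_k \geq d^4
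\geq (n+2)^2$ by \eqref{sylv}. The polytopes of Lemma \ref{family2} have at
most $2^{n+1}+d \leq m$ facets. As $2^n>m/1024$, Observation \ref{classes}
yields $\log M(d,m) \geq 2^{-18}m2^d-O(d2^d)$, and the last term is
negligible for $m \geq d^2$.
\end{proof}
\bigskip

Comparing Theorem \ref{thmM}(a) first with Theorem \ref{thmL}, and then
with the lower bound on $M(d)$, we see what a typical member of either
list looks like.

\begin{corollary} \quad
\begin{enumerate}[(a)]
  \item We have $M(d) \leq L(d)^{O(1/d)}$. In particular, the proportion of
    weakly maximal polytopes which are maximal lattice-free tends to $0$.
  \item There is a constant $c'>0$ such that the proportion of integral
    maximal lattice-free polytopes with at least $c'2^d/\log d$ facets
    tends to $1$.
\end{enumerate}
\end{corollary}

We do not know whether Theorem \ref{thmM}(b) extends to $m=2^d$, that is,
whether $\log M(d)=\Theta(4^d)$. Our construction loses the factor $\log
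d$ because about $\log\log d$ of its coordinates clear denominators without
doubling the number of facets.


\section{Details on the upper bounds} \label{upper}

We need an interior integer point which is not too close to the boundary.
The proof below uses the product-sum inequalities of Averkov
\cite{averkov1} at an extremally chosen point, as in \cite{avkrni,pikhurko},
followed by an estimate of the kind used by Soundararajan \cite{sound}. For a
vertex of a simplex in place of the centroid, the resulting bound on $\beta$
is \cite[Corollary 3.4]{igsa}.

\begin{lemma} \label{deep}
Let $Q \subseteq \R^j$ be an integral polytope with an interior integer
point. There are a point $p \in \intt(Q) \cap \Z^j$ and affinely
independent vertices $q^1,\dots,q^{j+1}$ of $Q$ such that every affine
function $g$ which is nonnegative on $Q$ satisfies
\begin{equation*}
  \max_Q g \leq (j+1)s_{j+1}\,g(p) \qquad \text{and} \qquad
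  g(q^i) \leq (j+1)s_i\,g(p) \quad \text{for all } i.
\end{equation*}
\end{lemma}

\begin{proof}
Let $c$ be the centroid of $Q$. By the Minkowski--Radon inequality,
$\max_Q g \leq (j+1)g(c)$. Consider all ways to write an integer point as a
convex combination
\begin{equation*}
  p = \beta c+\beta_1q^1+\dots+\beta_kq^k, \qquad 0 \leq k \leq j,
\end{equation*}
with positive coefficients, where the $q^i$ are vertices of $Q$ and
$c,q^1,\dots,q^k$ are affinely independent. Any such $p$ is interior.
Conversely, an interior integer point $p \neq c$ has such a representation:
follow the ray from $c$ through $p$ to a facet and apply Carath\'eodory's
theorem. For $p=c$, take $k=0$. There are finitely many representations.
We choose one, over all $p$, with $\beta$ maximal, and we order $\beta_1
\geq \dots \geq \beta_k$. Put $r_l:=1-\beta_1-\dots-\beta_l>0$. We claim that
\begin{equation} \label{prodsum}
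  \beta_1\cdots\beta_l \leq r_l \qquad \text{for } l=1,\dots,k.
\end{equation}
Suppose that this fails for some $l$. For $\mu \in \R^l$, write
$\sigma:=\mu_1+\dots+\mu_l$. The $l$ linear forms $\mu_i-\beta_i\sigma$ have
determinant $r_l$. By Minkowski's theorem, some nonzero $\mu \in \Z^l$
satisfies $|\mu_i-\beta_i\sigma|<\beta_i$ for all $i \leq l$. Here $\sigma
\neq 0$, since otherwise $\mu=0$, and we may assume $\sigma>0$. The integer
point $(\sigma+1)p-\sum_{i \leq l}\mu_iq^i$ is then a convex combination of
$c,q^1,\dots,q^k$ with positive coefficients. Its coefficient at $c$ is
$(\sigma+1)\beta>\beta$. This contradiction proves \eqref{prodsum}.

Let $\Delta_l:=\sum_{i \leq l}(1/s_i-\beta_i)=r_l-1/N_l$. If $l$ were the
first index with $\Delta_l<0$, summation by parts would give
\begin{equation*}
  \sum_{i=1}^l \Big(\frac{1}{s_i\beta_i}-1\Big) =
  \sum_{i=1}^{l-1}\Delta_i\Big(\frac{1}{\beta_i}-\frac{1}{\beta_{i+1}}\Big)
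  +\frac{\Delta_l}{\beta_l}<0 .
\end{equation*}
By the inequality of arithmetic and geometric means, this implies
$\beta_1\cdots\beta_l>1/N_l>r_l$, contrary to \eqref{prodsum}. Hence $r_l
\geq 1/N_l>1/s_{l+1}$ for $l=0,\dots,k$.

Since $g(p) \geq \beta g(c)$ and $\beta=r_k$, we obtain $\max_Q g \leq
(j+1)s_{k+1}g(p)$. This gives the first assertion. It also gives the second
for $i>k$, however we complete $q^1,\dots,q^k$ to $j+1$ affinely independent
vertices. For $i \leq k$, we have $1/s_i<r_{i-1} \leq j\beta_i+\beta$, and
therefore
\begin{equation*}
  g(q^i)/s_i \leq j\beta_i\,g(q^i)+(j+1)\beta\,g(c) \leq (j+1)g(p).
\end{equation*}
\end{proof}

\subsection*{I) Proof of Lemma \ref{box}}

As in \cite{avwawe,nizi}, we use that projections of $P$ are not
lattice-free. In any coordinates, $P_j$ has an interior integer point for $1
\leq j<d$, since otherwise $P+[0,e_d]$ would be a larger integral
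lattice-free polytope. We also use the flatness theorem \cite{kalo}: there
is an integer $W=O(d^2)$ such that, for every lattice-free polytope of
dimension at most $d$, some primitive integer linear form varies by at most
$W$ on it. Put $\omega:=dW$.

Assume that $x_1,\dots,x_j$ have been chosen and satisfy (a). Apply Lemma
\ref{deep} to $P_j$. For $j=0$, let $p=q^1$ be the point $P_0$. The fiber of
$P$ over $p$ is a lattice-free polytope in $\R^{d-j}$. After a unimodular
change of the last $d-j$ coordinates, $x_{j+1}$ varies by at most $W$ on it.

Take supporting hyperplanes of $P_{j+1}$ at the two endpoints of its fiber
over $p$. As $p$ is interior, they are graphs of affine functions $g^-,g^+$
of $x_1,\dots,x_j$, with $g^- \leq x_{j+1} \leq g^+$ on $P_{j+1}$. The
difference $g:=g^+-g^-$ is nonnegative on $P_j$, and $g(p) \leq W$. Lemma
\ref{deep} gives $g(q^i) \leq \omega s_i$, which is (b), and $g \leq \omega
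s_{j+1}$ on $P_j$.

Finally, subtract from $x_{j+1}$ an integer affine function of
$x_1,\dots,x_j$ so that all coefficients of $g^-$ lie in $[0,1)$. Then
\begin{equation*}
  |x_{j+1}| \leq 1+\sum_{i=1}^j 2^i\omega s_i+\omega s_{j+1} \leq
  2^{j+1}\omega s_{j+1}
\end{equation*}
on $P$. Later steps do not change $P_{j+1}$, so the induction is complete.
\hfill \qed

\subsection*{II) Proof of Lemma \ref{rigid}}

Put $r:=d-j$, write $x=(z,y) \in \R^j \times \R^r$, and let $\pi(x):=z$. Let
$a_F \in \R^r$ be the gradient of $\ell_F$ with respect to $y$. For a flex in
$T_j$, write $\dot v=(0,v')$. The flexes in $T_j$ for which every $\lambda_F$
depends only on $z$ form a subspace $T'$ of codimension at most $rm$. On $T'$,
condition \eqref{flex} reads
\begin{equation} \label{flex2}
  \lambda_F(\pi(v))+a_F \cdot v'=0 \qquad \text{whenever } v \in F.
\end{equation}

\subsubsection*{1) Walls}

Call a nonempty face $E$ of $P$ a \emph{wall} if $\dim\pi(E) \geq j-1$. A
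\emph{relation} at $E$ is a vector $\gamma \in \R^m$, supported on the facets
containing $E$, with $\sum_F\gamma_Fa_F=0$. By \eqref{flex2}, the function
$\sum_F\gamma_F\lambda_F$ vanishes on $\pi(E)$ for every flex in $T'$. The
affine functions on $\R^j$ which vanish on $\pi(E)$ form a space of dimension
at most one. So the requirement $\sum_F\gamma_F\lambda_F \equiv 0$ is at most
one linear condition on $T'$.

Let $T'' \subseteq T'$ be defined by this requirement for all relations at all
walls. It suffices to impose it for at most $m$ relations which span the
others. Thus $T''$ has codimension at most $(r+1)m$ in $T_j$.

Consider a flex in $T''$ and a wall $E$. For every $z$, the vector
$(\lambda_F(z))_{F \supseteq E}$ is orthogonal to all relations at $E$, and so
it lies in the range of the matrix with rows $a_F$, $F \supseteq E$. Hence
there is an affine map $\varphi:\R^j \to \R^r$ with
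\begin{equation} \label{phi}
  \lambda_F+a_F \cdot \varphi \equiv 0 \qquad \text{for all } F \supseteq E.
\end{equation}

\subsubsection*{2) Cells}

A \emph{cell} is a $j$-dimensional face $D$ on which $\pi$ is injective. It is
a wall, and the vectors $a_F$ with $F \supseteq D$ span $\R^r$. So \eqref{phi}
has a unique solution $\varphi_D$ for $E=D$. By \eqref{flex2}, we have
$\varphi_D(\pi(v))=v'$ for all vertices $v$ of $D$. Fix $\kappa_D \in \R^m$,
supported on the facets containing $D$, with $\sum_F\kappa_{D,F}a_F=-e_1$. For
every flex in $T''$, the first component of $\varphi_D$ is then
\begin{equation} \label{kappa}
  e_1 \cdot \varphi_D = \sum_F \kappa_{D,F}\lambda_F .
\end{equation}
If two cells $D,D'$ share a face $E$ of dimension $j-1 \geq 0$, then $E$ is a
wall. A solution of \eqref{phi} for $E$ is also one for $D$ and for $D'$, so
$\varphi_D=\varphi_{D'}$.

\subsubsection*{3) Sheets}

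For $c \in \R^r$ outside finitely many hyperplanes, $c \cdot y$ has a unique
maximizer in every fiber of $\pi:P \to P_j$. Call the set of these maximizers
a \emph{sheet}. (Sheets correspond to the tight coherent subdivisions of
\cite{bist}.) A sheet is a union of cells, namely the preimages of the upper
facets of the image of $P$ under $(z,y) \mapsto (z,c \cdot y)$. The
projections of these cells subdivide $P_j$, so any two of the cells are linked
by a chain in which consecutive members share a $(j-1)$-dimensional face.
Hence all cells of a sheet have the same map $\varphi_D$.

Every vertex of $P$ lies on a sheet, since its normal cone has interior
points. Every sheet contains exactly one vertex of $P$ over $q^i$, since the
fiber over $q^i$ is a face of $P$.

Pick one cell $D$ in each sheet, and select at most $m$ sheets whose vectors
$\kappa_D$ span those of all sheets. For $i \geq 1$, let $V_i$ consist of the
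vertices of the selected sheets over $q^i$. Let $U \subseteq T_j$ be the space
of flexes with $\dot v_{j+1}=0$ on $V_1 \cup \dots \cup V_{j+1}$.

For a flex in $U \cap T''$ and a selected sheet, the affine function $e_1
\cdot \varphi_D$ vanishes at $q^1,\dots,q^{j+1}$, and hence everywhere. By
\eqref{kappa}, the same holds for all sheets, so $\dot v_{j+1}=0$ for all
vertices. Thus $U \cap T'' \subseteq T_{j+1} \subseteq U$, and $T_{j+1}$ has
codimension at most $(r+1)m$ in $U$. As $T_{j+1}$ is the common kernel of the
linear forms $\dot v_{j+1}$ on $U$, it is already the common kernel of at most
$(r+1)m$ of them. The corresponding vertices form $V_0$. \hfill \qed


\section{Details on the lower bounds} \label{lower}

Both constructions first produce rational polytopes. We clear their
denominators by iterated pyramids, in the manner of Averkov and Basu
\cite{avba}. For a polytope $K \subseteq \R^l$ and $k \geq 1$, put
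$h(u):=N_k\big(1-\sum_{i=1}^k u_i/s_i\big)$ and
\begin{align*}
  K^{(k)} :=\ & \conv\big((\{0\} \times N_kK) \cup
    \{(s_ie_i,0): i=1,\dots,k\}\big) \\
  =\ & \{(u,x) \in \R^k \times \R^l : u \geq 0,\ h(u) \geq 0,\ x \in h(u)K\}.
\end{align*}
Since $h(\mathbf{1})=1$, the section of $K^{(k)}$ at $u=\mathbf{1}$ is $K$. If
$K$ is full-dimensional, the facets of $K^{(k)}$ are the sets $F^{(k)}$ for the
facets $F$ of $K$, together with $k$ facets in the hyperplanes $u_i=0$.

\begin{observation} \label{pyramid}
Let $K$ be a lattice-free polytope with at least two blocked facets. Then
$K^{(k)}$ is lattice-free, its facets $u_i=0$ are blocked, and $F^{(k)}$ is
blocked whenever $F$ is.
\end{observation}

\begin{proof}
An interior integer point $(u,x)$ would have $u \geq \mathbf{1}$ and
$0<h(u) \leq 1$. As $h(u)$ is an integer, this gives $h(u)=1$ and $x \in
\intt(K)$, which is impossible. If $p$ blocks $F$, then $(\mathbf{1},p)$ blocks
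$F^{(k)}$. Let $p$ and $p'$ block different facets and let $u=\mathbf{1}-e_i$.
Then $h(u)=1+N_k/s_i \geq 2$, and $x:=(h(u)-1)p+p'$ is an integer point in
$\intt(h(u)K)$. So $(u,x)$ blocks the facet $u_i=0$.
\end{proof}

\subsection*{I) Proof of Lemma \ref{family1}}

We use coordinates $(z,y) \in \R^n \times \R$. At first, the set $\Gamma$ of
points with odd integer coordinates plays the role of the lattice. For $\eps
\in \{\pm1\}^n$ and $j=1,\dots,n$, let
\begin{equation*}
  D_\eps(z):=1-3N_n\sum_{i=1}^n\frac{\eps_iz_i-1}{s_i}, \qquad
  v^{\eps,j}:=\frac{2\eps+s_j\eps_je_j}{3}.
\end{equation*}
By \eqref{sylv}, we have $D_\eps(\eps)=1$, $D_\eps(0)=3N_n-2$, and
$D_\eps(v^{\eps,j})=0$. Put $t_{\mathbf{1}}:=0$, and for every other $\eps$
choose a vector
\begin{equation*}
  t_\eps \in \{0,2,4,\dots,2N_{n-2}\}^{n-1} \times \{0\}.
\end{equation*}
There are $s_{n-1}^{(n-1)(2^n-1)}$ choices of $t=(t_\eps)$. Define
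\begin{align*}
  K_t &:= \{(z,y) : |y-t_\eps \cdot z| \leq D_\eps(z) \text{ for all } \eps\},\\
  Q_t &:= \conv\big(\{(0,\pm(3N_n-2))\} \cup
    \{(v^{\eps,j},\,t_\eps \cdot v^{\eps,j}) : \text{all } \eps, j\}\big).
\end{align*}

\subsubsection*{1) $K_t$ has no interior point in $\Gamma$}

Let $(z,y) \in \Gamma$ and let $\eps$ be the sign vector of $z$. Then
$D_\eps(z) \leq 1$, while $y-t_\eps \cdot z$ is odd. So the constraint for
$\eps$ is not satisfied strictly. Note also that $K_t$ is bounded, because the
inequalities $D_\eps \geq 0$ bound $z$.

\subsubsection*{2) $Q_t$ is contained in $K_t$}

The points $(0,\pm(3N_n-2))$ lie in $K_t$. Let $v=v^{\eps,j}$. The point
$(v,t_\eps \cdot v)$ satisfies the constraint for $\eps$. For $\eps' \neq \eps$,
we use $|v_i| \geq 2/3$ and $n \leq s_{n-1}$ to get
\begin{align*}
  D_{\eps'}(v) &= 6N_n\sum_{i:\,\eps_i' \neq \eps_i}\frac{|v_i|}{s_i} \geq
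    4N_{n-1}, \\
  |(t_\eps-t_{\eps'}) \cdot v| &\leq 2N_{n-2}\,\frac{2(n-1)+s_{n-1}}{3} \leq
    2N_{n-1}.
\end{align*}
So the constraint for $\eps'$ holds as well.

\subsubsection*{3) Every inequality of $K_t$ defines a blocked facet of $Q_t$}

The vectors $v^{\eps,1},\dots,v^{\eps,n}$ are linearly independent, since up to
the signs of the coordinates they form a positive definite matrix. Moreover,
\begin{equation*}
  \sum_{j=1}^n \frac{v^{\eps,j}}{s_j} = \Big(1-\frac{2}{3N_n}\Big)\eps
  \qquad \text{and} \qquad \sum_{j=1}^n\frac{1}{s_j}<1-\frac{2}{3N_n}.
\end{equation*}
Thus $\eps$ is interior to the simplex $\conv(0,v^{\eps,1},\dots,v^{\eps,n})$.
Over this simplex, both graphs $y=t_\eps \cdot z \pm D_\eps(z)$ lie in $Q_t$.
They therefore lie in facets of $Q_t$, and these facets contain the points
$(\eps,t_\eps \cdot \eps \pm 1) \in \Gamma$ in their relative interiors. The
same graphs bound $K_t$ near $z=\eps$, so $K_t$ determines $t$.

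\subsubsection*{4) Passing to integral polytopes}

The map $x \mapsto (x-\mathbf{1})/2$ takes $\Gamma$ to $\Z^{n+1}$ and the
vertices of $Q_t$ into $\frac16\Z^{n+1}$. Apply it to $Q_t \subseteq K_t$, and
then form the pyramids with $k=2$, for which $N_2=6$. We obtain polytopes $\hat
Q_t \subseteq \hat K_t \subseteq \R^d$ with $\hat Q_t$ integral. By Observation
\ref{pyramid}, $\hat K_t$ is lattice-free and each of its facets contains a
blocked facet of $\hat Q_t$.

We conclude as in \cite[Section 3]{nizi} and \cite[Proposition 7]{averkov2}.
Adding a point beyond a blocked facet makes the blocking point interior. So
every lattice-free set containing $\hat Q_t$ lies in $\hat K_t$. It follows that
$\conv(\hat K_t \cap \Z^d)$ is weakly maximal. This polytope determines $\hat
K_t$, which is the largest lattice-free set containing it, and hence it
determines $t$. Finally, all $Q_t$ contain the full-dimensional polytope spanned
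by $(0,\pm(3N_n-2))$ and the points $(v^{\mathbf{1},j},0)$. So all $\hat Q_t$
contain a common $d$-dimensional integral simplex. \hfill \qed

\subsection*{II) Proof of Lemma \ref{family2}}

\subsubsection*{1) A greedy expansion}

Put $\rho_0=\rho:=(n+2)/N_k \leq N_k^{-1/2}$. For $j=1,\dots,n$, let
\begin{equation*}
  c_j:=\lfloor 1/\rho_{j-1} \rfloor+1, \qquad \rho_j:=\rho_{j-1}-1/c_j .
\end{equation*}
Then $0<\rho_j \leq \rho_{j-1}/c_j<\rho_{j-1}^2$. As in the classical greedy
algorithm for unit fractions, the numerators decrease. Indeed, if
$\rho_{j-1}=A/B$ in lowest terms, then $\rho_j=(Ac_j-B)/(Bc_j)$, and $Ac_j-B$ is
smaller than $A$ if $A>1$ and equal to $1$ if $A=1$. Since $n+2$ and $N_k$ are
even, the numerator of $\rho$ is at most $(n+2)/2 \leq n$. Hence $R:=1/\rho_n$
is an integer, and
\begin{equation} \label{greedy}
  \sum_{j=1}^n\frac{1}{c_j}=\rho-\frac1R, \qquad R \geq c_j \ \text{ for all }
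  j, \qquad \log R \geq 2^{n-1}\log N_k \geq 2^{d-7}.
\end{equation}

\subsubsection*{2) The polytopes}

We use coordinates $(z,\alpha,w,y) \in \R^n \times \R^3$. The role of the
lattice is now played by
\begin{equation*}
  \Gamma:=\Big\{(z,\alpha,w,y) \in \Z^{n+3} : z_1,\dots,z_n,y \text{ odd},\ \
  w \equiv \sum_{j=1}^n\frac{z_j-1}{2} \pmod 2\Big\}.
\end{equation*}
This is a translate of a lattice which contains $4\Z^{n+3}$. Call $\eps \in
\{\pm1\}^n$ even or odd according to its number of negative entries. At a point
of $\Gamma$ with $z=\eps$, the coordinate $w$ has the parity of $\eps$. Put
\begin{equation*}
  D_\eps:=1-R\sum_{j=1}^n\frac{\eps_jz_j-1}{c_j}, \qquad f:=Rw+\alpha, \qquad
  g_\eps:=(R+1)(2D_\eps-\alpha).
\end{equation*}
For each even $\eps$, choose $t_\eps \in \{0,\dots,R-1\}$ and let
$\tau_\eps:=2t_\eps/R<2$. Let $K_t$ be defined by
\begin{alignat}{2}
  \alpha &\geq 0, \label{K1} \\
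  \pm y &\leq f, \label{K2} \\
  f &\leq g_\eps &\qquad& \text{for odd } \eps, \label{K3} \\
  \pm y &\leq f-(2 \mp \tau_\eps)(f-g_\eps) && \text{for even } \eps.
  \label{K4}
\end{alignat}
The pair \eqref{K4} is equivalent to $|y-\tau_\eps(f-g_\eps)| \leq 2g_\eps-f$.

\subsubsection*{3) $K_t$ has no interior point in $\Gamma$}

Suppose that a point of $\Gamma$ satisfies \eqref{K1}--\eqref{K4} strictly, and
let $\eps$ be the sign vector of $z$. Then $\alpha \geq 1$ and $f>|y| \geq 1$. By
\eqref{K3} or \eqref{K4}, we have $2g_\eps>f>0$, and thus $2D_\eps>\alpha$. If
some $|z_j| \geq 3$, then $D_\eps \leq 1-2R/c_j<0$. So $z=\eps$, $D_\eps=1$,
$\alpha=1$, and $g_\eps=R+1$. From $f=Rw+1>1$ we get $w \geq 1$.

If $\eps$ is odd, this contradicts $f<g_\eps$. If $\eps$ is even, then $w$ is
even and $f<2g_\eps$ forces $w=2$. Now \eqref{K4} gives $|y-2t_\eps|<1$, which
is impossible for odd $y$.

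\subsubsection*{4) All facets are blocked}

Consider the following points of $\Gamma$.
\begin{center}
\begin{tabular}{c|l|l|c|c}
  inequality & point & $\eps$ & $f$ & $g_\eps$ \\ \hline
  \eqref{K1} & $(\eps,0,1,1)$ & odd & $R$ & $2R+2$ \\
  \eqref{K2} & $(\eps,1,0,\pm1)$ & even & $1$ & $R+1$ \\
  \eqref{K3} & $(\eps,1,1,1)$ & odd & $R+1$ & $R+1$ \\
  \eqref{K4} & $(\eps,1,2,2t_\eps\pm1)$ & even & $2R+1$ & $R+1$
\end{tabular}
\end{center}
At each of them $|y| \leq f$. For $\eps' \neq \eps$ we have $D_{\eps'} \geq 3$,
and so $g_{\eps'} \geq 5(R+1)>f$. The inequalities belonging to $\eps'$ are
therefore strict. From the table, each point satisfies the indicated inequality
with equality and all others strictly. Hence the $3 \cdot 2^{n-1}+3$ inequalities
define distinct facets, each with a point of $\Gamma$ in its relative interior.
The last row also shows that $K_t$ determines $t$.

\subsubsection*{5) The vertices}

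Introduce the linear coordinates $(\zeta,a,b,\eta)$ given by
\begin{equation*}
  \zeta_j:=\frac{z_j}{\rho c_j}, \qquad a:=\frac{\alpha}{2\rho R}, \qquad
  (b,\eta):=\frac{(f,y)}{2\rho R(R+1)}.
\end{equation*}
By \eqref{greedy}, we have $D_\eps=\rho R(1-\eps \cdot \zeta)$. With
$E_\eps:=\eps \cdot \zeta+a+b-1$, the system \eqref{K1}--\eqref{K4} becomes
\begin{equation*}
  a \geq 0, \qquad |\eta| \leq b, \qquad E_\eps \leq 0 \ \ (\eps \text{ odd}),
  \qquad \pm\eta \leq b-(2 \mp \tau_\eps)E_\eps \ \ (\eps \text{ even}).
\end{equation*}
The part of $K_t$ on which $E_\eps \leq 0$ for all $\eps$ is given by $a \geq 0$,
$|\eta| \leq b$, and $\|\zeta\|_1+a+b \leq 1$. It is the full-dimensional
polytope
\begin{equation*}
  K^0:=\conv\big\{(\pm e_j,0,0,0),\ (0,1,0,0),\ (0,0,1,\pm1) : j=1,\dots,n\big\},
\end{equation*}
which does not depend on $t$. For even $\eps$, let
\begin{equation*}
  p^\eps:=\frac{1}{n+2}\,(\eps,0,4,2\tau_\eps).
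\end{equation*}
At this point $E_\eps=2/(n+2)$, both inequalities \eqref{K4} for $\eps$ are
tight, and $|\eta|<b$. Moreover $E_{\eps'} \leq 0$ for all $\eps' \neq \eps$, with
equality for the $n$ neighbors of $\eps$ in the cube. Hence $p^\eps \in K_t$.

A point of $K_t \setminus K^0$ has $E_\eps>0$ for some even $\eps$. The
neighbors $\eps'$ of $\eps$ are odd. So the point satisfies the following $n+4$
inequalities: $E_{\eps'} \leq 0$ for these neighbors, $a \geq 0$, the pair
\eqref{K4} for $\eps$, and $E_\eps \geq 0$. Each of the $n+4$ points
\begin{equation*}
  (\eps_je_j,0,0,0) \ \ (j=1,\dots,n), \qquad (0,1,0,0), \qquad (0,0,1,\mp1),
  \qquad p^\eps
\end{equation*}
satisfies the corresponding inequality of this list strictly and the other $n+3$
with equality. These inequalities therefore define the simplex with these
vertices. We conclude that $K_t$ is the convex hull of $K^0$ and the points
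$p^\eps$. In the coordinates $(z,\alpha,w,y)$, the generating points are
\begin{gather*}
  \rho\,(\pm c_je_j,0,0,0), \qquad 2\rho\,(0,R,-1,0), \qquad
  2\rho(R+1)\,(0,0,1,\pm R), \\
  \frac{1}{N_k}\big(\eps_1c_1,\dots,\eps_nc_n,\ 0,\ 8(R+1),\ 8t_\eps(R+1)\big).
\end{gather*}
All of them lie in $\frac{1}{N_k}\Z^{n+3}$.

\subsubsection*{6) Passing to integral polytopes}

Fix an affine bijection taking $\Gamma$ onto $\Z^{n+3}$. It takes $K_t$ to a
maximal lattice-free polytope with vertices in $\frac{1}{4N_k}\Z^{n+3}$. Form the
pyramids with parameter $k$, and then twice with parameter $1$, for which
$N_1=2$. The result is an integral polytope of dimension $n+k+5=d$ with $3 \cdot
2^{n-1}+k+5$ facets. By Observation \ref{pyramid}, it is maximal lattice-free.

Different choices of $t$ give different polytopes, and all of them contain the
full-dimensional integral polytope obtained in the same way from $K^0$. Their
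number is $R^{2^{n-1}}$, which is at least $2^{2^{n+d-8}}$ by \eqref{greedy}.
\hfill \qed


\end{document}
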